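# The Exact Order of the Category-Selection Regret in Bayesian Optimization with Category-Specific Continuous Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

When each value of a categorical variable has its own continuous search space, the regret of Bayesian optimization has two parts. One is paid for choosing a wrong category, and the other for choosing a wrong point inside it. Nguyen et al. (2020) introduced this decomposition for their Thompson sampling method, Bandit-BO, and gave both parts the same bound, which exceeds $\sqrt T$. We determine the exact order of the first part. For Matérn priors with smoothness $\nu\ne2$ in dimension $d$, it is $\Theta((\log T)^\theta)$, where $\theta=2+d/(2\nu)$ if $\nu<2$ and $\theta=\max\{2,1+d/(2\nu)\}$ if $\nu>2$. For squared exponential priors it is $\Theta(\log^2T)$ in every dimension. The upper bound holds for the unmodified algorithm, and the lower bound holds for every policy. Bandit-BO therefore selects categories optimally up to a constant factor, and the optimal exponent jumps at $\nu=2$. We extend the result to batches.

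## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function by fitting a Gaussian process (GP) to past evaluations. In applications such as automated machine learning, the input consists of a category (a model) and continuous variables that exist only in that category (its hyper-parameters). Nguyen et al. (2020) treat the categories as arms of a multi-armed bandit (MAB), fit one GP per arm, and use Thompson sampling (TS) for both choices. They split the Bayesian regret of this method, **Bandit-BO**, as $R_T^{\rm MAB}+R_T^{\rm BO}$. They bound each term by $O(\sqrt{CT^{\alpha+1}\log T})$, where $C$ is the number of categories and the maximum information gain is $O(T^\alpha)$.

The term $R_T^{\rm MAB}$ measures the cost of not knowing the right category. We ask how large it really is. Later work has brought bounds on the *total* regret close to $\sqrt T$ for smooth priors, but such bounds cannot take $R_T^{\rm MAB}$ below $\sqrt T$. Classical bandit theory does not settle the question either. The value of an arm is the maximum of an unknown function, so a pull does not give an unbiased estimate of it. To discard an arm, a policy has to rule out a higher peak anywhere in its domain.

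In this work we show that the cost is a power of $\log T$, and we find the power. Our contributions are:

- an upper bound on $R_T^{\rm MAB}$ for Bandit-BO that replaces a power of $T$ by an explicit power of $\log T$, even for non-differentiable sample paths;
- a lower bound for all policies that matches it up to a constant and reveals a phase transition at smoothness 2; and
- the same exact order for every fixed batch size.

## 2 Related Background

### 2.1 Regret in Bayesian Optimization

The classical bounds for GP-UCB and TS use the information gain of the whole domain (Srinivas et al. 2012; Russo and Van Roy 2014). Localizing it (Janz, Burt, and González 2020; Iwazaki 2025) gives sharper results. For squared exponential (SE) priors and Matérn priors with $\nu>2$, the regret is $\tilde O(\sqrt T)$ with high probability for TS (Takeno and Iwazaki 2026) and in expectation for UCB rules (Zheng 2026). Scarlett (2018) proved an $\Omega(\sqrt T)$ lower bound in one dimension.

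The closest criterion to ours is lenient regret, which ignores losses below a fixed tolerance. It has polylogarithmic bounds (Cai, Gomes, and Scarlett 2021; Takeno and Iwazaki 2026). These grow polynomially as the tolerance shrinks, whereas the gap between two categories can be arbitrarily small.

### 2.2 Bayesian Regret in Bandits

For finitely many arms in a one-parameter exponential family and a regular prior, the optimal Bayesian regret has order $\log^2T$ (Lai 1987). Atsidakou et al. (2023) give finite-time bounds for BayesUCB. We borrow from these works the idea of integrating over the prior law of the gap.

Sellke and Valiant (2026) show that TS makes at most twice the optimal expected number of mistakes when each arm reveals a fixed observation stream. In our problem the policy also chooses what an arm reveals. Dorn et al. (2025) study arms that are convex optimization problems. We know of no earlier result on the order of $R_T^{\rm MAB}$.

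### 2.3 Near-Optimal Sets

Our rates depend on the size of the set where a sample path is close to its maximum. Grill, Valko, and Munos (2018) bound it for Brownian motion, and Zheng (2026) for smooth priors. Ota (2026) bounds the second moment of its canonical diameter, and our Lemma 6(b) is a first-moment estimate of the same kind.

Cameron–Martin shifts are a standard tool in the related persistence problem (Molchan 1999; see Mönch 2026 for recent sharp results). We also use the Gaussian perturbations described by Chatterjee (2014). Our lower bound combines the change of measure of Lai and Robbins (1985) with bump alternatives as in Scarlett, Bogunovic, and Cevher (2017).

## 3 The Cost of Selecting a Category

### 3.1 Problem Definition

There are $C\ge2$ categories with domains $\mathcal X_c=[0,1]^{d_c}$, $d_c\ge1$. For $z=[c,x]$, write $f(z)=f_c(x)$. Let $f_c^*=\max f_c$, and let $z^*=[c^*,x^*]$ maximize $f$. A query $z_t=[c_t,x_t]$ returns $f(z_t)$ plus independent $\mathcal N(0,\lambda^2)$ noise, with $\lambda>0$. The category-selection regret is
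$$R_T^{\rm MAB}=\mathbb E\sum_{t=1}^T\big(f^*_{c^*}-f^*_{c_t}\big),$$
where the expectation includes the prior.

Let $\mathcal D_t$ be the data available when $z_t$ is chosen. Bandit-BO draws $\tilde f_t$ from the posterior given $\mathcal D_t$ and queries its maximizer over all categories. In the sequential setting, $\mathcal D_t$ contains all earlier observations. With batch size $B$, it contains the completed batches.

### 3.2 Sequential Setting

**Assumption 1.** The $f_c$ are independent centered GPs. Each has a Matérn kernel with smoothness $\nu_c\in(0,\infty)$, or an SE kernel, for which we set $\nu_c=\infty$. The kernels and $\lambda$ are known.

**Assumption 2.** No $\nu_c$ equals 2.

Define $\theta=\max_c\theta(\nu_c,d_c)$, where
$$\theta(\nu,d)=\begin{cases}2+\dfrac d{2\nu},&0<\nu<2,\\[2mm] \max\Big\{2,\ 1+\dfrac d{2\nu}\Big\},&2<\nu\le\infty.\end{cases}$$
Hidden constants depend only on $C$, the dimensions, the kernels and $\lambda$.

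**Lemma 1 (Upper bound).** *Under Assumptions 1 and 2, sequential Bandit-BO satisfies $R_T^{\rm MAB}=O((\log T)^\theta)$.*

*Proof.* See Section A.3. ∎

**Lemma 2 (Lower bound).** *Under Assumptions 1 and 2, the infimum of $R_T^{\rm MAB}$ over all policies, including those that know $T$, is $\Omega((\log T)^\theta)$.*

*Proof.* See Section A.4. ∎

**Theorem 3 (Exact order).** *Under Assumptions 1 and 2, as $T\to\infty$,*
$$R_T^{\rm MAB}(\text{Bandit-BO})\ \asymp\ \inf_{\text{policies}}R_T^{\rm MAB}\ \asymp\ (\log T)^\theta .$$

*Proof.* Combine Lemmas 1 and 2. ∎

**Efficiency of Thompson sampling.** The competing policies may know the horizon and may ignore $R_T^{\rm BO}$, choosing their continuous inputs only to compare categories. Neither freedom gains more than a constant factor over Bandit-BO.

### 3.3 Batch Setting

**Theorem 4 (Batch setting).** *Under Assumptions 1 and 2, Bandit-BO with batch size $B$ satisfies $R_T^{\rm MAB}=O(B(\log T)^\theta)$, uniformly in $B$. For each fixed $B$, its order is exactly $(\log T)^\theta$.*

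*Proof.* See Section A.5. ∎

## 4 Discussion

**Where the exponent comes from.** The following informal account guides the proofs. Put $L=\log T$. A category trails the best one by about $\epsilon$ with probability of order $\epsilon$. Before discarding it, a policy must exclude bumps of height $\epsilon$ and width $(\epsilon/\sqrt L)^{1/\nu}$, since the prior penalizes these only by a small power of $T$. Each possible location takes $L/\epsilon^2$ queries, and each query costs $\epsilon$. So each of the roughly $L$ dyadic scales $\epsilon$ contributes $L$ times the number of locations.

For $\nu<2$, the $\epsilon$-optimal set has width about $\epsilon^{1/\nu}$, so it holds $L^{d/2\nu}$ locations at every scale. For $\nu>2$, its width $\sqrt\epsilon$ soon falls below that of a single bump, and only the coarsest scales hold $L^{d/2\nu}$ locations. The resulting orders for common kernels are:

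| Kernel | Order of $R_T^{\rm MAB}$ |
|---|---|
| Matérn-1/2 | $(\log T)^{2+d}$ |
| Matérn-3/2 | $(\log T)^{2+d/3}$ |
| Matérn-5/2, $d\le5$ | $(\log T)^2$ |
| Matérn-5/2, $d>5$ | $(\log T)^{1+d/5}$ |
| Squared exponential | $(\log T)^2$ |

**What is not determined.** We do not find the leading constant or its dependence on $C$ and $d$. At $\nu=2$, our proofs only place the exponent between $\max\{2,1+d/4\}$ and $2+d/4$.

## 5 Conclusion

We have determined the order of the regret that Bandit-BO pays for selecting categories. It is a power of $\log T$ set by the hardest category, and no policy improves on it by more than a constant factor. For sufficiently smooth priors, a category with continuous variables costs the same order, $\log^2T$, as an ordinary bandit arm.

## References

- Adler, R., and Taylor, J. 2007. *Random Fields and Geometry*. Springer.
- Atsidakou, A.; Kveton, B.; Katariya, S.; Caramanis, C.; and Sanghavi, S. 2023. Finite-time logarithmic Bayes regret upper bounds. arXiv:2306.09136.
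- Bogachev, V. 1998. *Gaussian Measures*. AMS.
- Cai, X.; Gomes, S.; and Scarlett, J. 2021. Lenient regret and good-action identification in Gaussian process bandits. arXiv:2102.05793.
- Chatterjee, S. 2014. *Superconcentration and Related Topics*. Springer.
- Dorn, Y.; Katrutsa, A.; Latypov, I.; and Soboleva, A. 2025. Functional multi-armed bandit and the best function identification problems. arXiv:2503.00509.
- Grill, J.-B.; Valko, M.; and Munos, R. 2018. Optimistic optimization of a Brownian. In *NeurIPS*.
- Iwazaki, S. 2025. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393.
- Janz, D.; Burt, D.; and González, J. 2020. Bandit optimisation of functions in the Matérn kernel RKHS. In *AISTATS*.
- Lai, T. L. 1987. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15:1091–1114.
- Lai, T. L., and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6:4–22.
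- Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.
- Molchan, G. 1999. Maximum of a fractional Brownian motion: probabilities of small values. *Communications in Mathematical Physics* 205:97–111.
- Mönch, C. 2026. Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion. arXiv:2607.21374.
- Nguyen, D.; Gupta, S.; Rana, S.; Shilton, A.; and Venkatesh, S. 2020. Bayesian optimization for categorical and category-specific continuous inputs. In *AAAI*. arXiv:1911.12473.
- Ota, H. 2026. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.
- Russo, D., and Van Roy, B. 2014. Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39:1221–1243.
- Scarlett, J. 2018. Tight regret bounds for Bayesian optimization in one dimension. arXiv:1805.11792.
- Scarlett, J.; Bogunovic, I.; and Cevher, V. 2017. Lower bounds on regret for noisy Gaussian process bandit optimization. arXiv:1706.00090.
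- Sellke, M., and Valiant, G. 2026. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.
- Srinivas, N.; Krause, A.; Kakade, S.; and Seeger, M. 2012. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory* 58:3250–3265.
- Takeno, S., and Iwazaki, S. 2026. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
- Zheng, Y. 2026. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.

# Supplementary Material

## A Theoretical Analysis

Throughout, $T$ is large and $L=\log T$. The symbols $\lesssim$ and $\asymp$, the small positive constants $\kappa$, and the exponents in $L^{O(1)}$ depend only on the model. We rescale so that $\lambda^2$ and the prior variances are at most 1. *Dyadic* means an integer power of 2. Maximizers are chosen by a fixed measurable rule. We drop the index $c$ in arguments about a single category.

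Put $r_f(z)=\max f-f(z)$. Let $\Delta$ be the difference between the two largest values $f_c^*$, and let
$$S_c(\epsilon)=\{x\in\mathcal X_c:f_c(x)\ge f_c^*-\epsilon\}.$$
For dyadic $h\le1$, divide $\mathcal X_c$ into closed cubes of side $h$, called *cells*. The center of a cell $Q$ is $x_Q$. Let $N_c(\epsilon;h)$ be the number of cells that meet $S_c(\epsilon)$.

We use Dudley's entropy bound, the Borell–TIS inequality, and the following standard facts (Bogachev 1998; Adler and Taylor 2007). Let $\phi$ belong to the reproducing kernel Hilbert space $\mathcal H$, with norm $\|\phi\|$. Then $\mathbb P(\|f-\phi\|_\infty<\delta)>0$ for every $\delta>0$. The Cameron–Martin formula states that, for a variable $W\sim\mathcal N(0,\|\phi\|^2)$ and all real $s$,
$$\mathbb EF(f+s\phi)=\mathbb E\big[F(f)e^{sW-s^2\|\phi\|^2/2}\big].\tag{1}$$

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals 1 on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. The Matérn spectral density is $\asymp(1+|\omega|)^{-2\nu-d}$, so $\|\phi\|^2\lesssim\int|\hat\phi|^2(1+|\omega|)^{2\nu+d}d\omega$. For Matérn kernels it follows that
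$$\|\psi((\cdot-x)/H)\|^2\lesssim H^{-2\nu}\qquad(H\le1).\tag{2}$$

### A.1 Near Ties and Near-Optimal Sets

**Lemma 5.** *(a) For every interval $I$, $\mathbb P(f_c^*\in I)\lesssim|I|$. If $I\subset[-5,5]$, then also $\mathbb P(f_c^*\in I)\gtrsim|I|$.*

*(b) For every $F\ge0$, $\mathbb E[F(f_c)1\{\Delta\le\epsilon\}]\lesssim\epsilon\,\mathbb EF(f_c)$.*

*Proof.* Write $f_c=f'+\xi k_c(\cdot,0)$, where $k_c$ is the kernel and the Gaussian variable $\xi=f_c(0)/k_c(0,0)$ is independent of $f'$. On the cube, $k_c(\cdot,0)$ lies between two positive constants. Given $f'$, the map $\xi\mapsto f_c^*$ is therefore an increasing bi-Lipschitz bijection of $\mathbb R$, with deterministic constants. This gives the upper bound in (a). For the lower bound, restrict to an event of positive probability on which $\|f'\|_\infty$ is bounded.

If $\Delta\le\epsilon$, then $|f_a^*-f_b^*|\le\epsilon$ for some $a\ne b$, and we may take $a\ne c$. Condition on all functions except $f_a$, apply (a), and sum over the pairs. This proves (b). ∎

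**Frequency bands.** Put $\bar\nu=\nu$ for a Matérn kernel and $\bar\nu=4d+2$ for an SE kernel. In both cases the spectral density is $\lesssim(1+|\omega|)^{-2\bar\nu-d}$. Write $f=\sum_{i\ge0}g_i$ as a sum of independent stationary fields on $\mathbb R^d$. Here $g_0$ has frequencies $|\omega|\le1$, and $g_i$ has frequencies $2^{i-1}<|\omega|\le2^i$. Let $G_i=\sum_{j\ge i}g_j$. For every cube $Q$ of side $3\cdot2^{-i}$, and for each fixed $q\ge1$ and multi-index $\beta$,
$$\big\|\sup_Q|\partial^\beta g_i|\big\|_{L^q}\lesssim2^{i(|\beta|-\bar\nu)},\qquad\big\|\sup_Q|G_i|\big\|_{L^q}\lesssim2^{-i\bar\nu}.\tag{3}$$
Indeed, $2^{i\bar\nu}g_i(2^{-i}\cdot)$ has a spectral measure of bounded mass supported in the unit ball, so Sobolev embedding gives the first bound. Covering $Q$ by smaller cubes then gives $\|\sup_Q|g_j|\|_{L^q}\lesssim2^{(j-i)d/q-j\bar\nu}$ for $j\ge i$. Summing with $q>d/\bar\nu$ gives the second bound.

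**Lemma 6.** *(a) For a Matérn kernel and $p=1,2$, $\mathbb EN_c(\epsilon;h)^p\lesssim(1+\epsilon^{1/\nu}/h)^{pd}$.*

*(b) For both kernel families, $\mathbb E\operatorname{diam}S_c(\epsilon)\lesssim\sqrt\epsilon$.*

*(c) Let $\nu<2$ and $\epsilon\le1$. With probability at least $\kappa$, $|f_c^*|\le2$ and $S_c(\epsilon)$ contains a ball of radius $\kappa\epsilon^{1/\nu}$.*

*Proof of (a).* Fix $h$, write $N_f(\epsilon)$ for the cell count of $f$, and put $m(\epsilon)=(1+\epsilon^{1/\nu}/h)^d$. For $\epsilon\ge1$ we have $N_f(\epsilon)\le h^{-d}\le m(\epsilon)$.

For $\epsilon<1$, let $H=\max(h,\epsilon^{1/\nu})$ and $\phi_Q=2\epsilon\psi((\cdot-x_Q)/H)$. By (2), $\|\phi_Q\|\lesssim1$. Let $F_Q(f)=1\{Q\text{ meets }S(\epsilon)\}N_f(\epsilon)^{p-1}$. Formula (1) with $s=\pm1$ and the Cauchy–Schwarz inequality give
$$(\mathbb EF_Q(f))^2\le e^{\|\phi_Q\|^2}\,\mathbb EF_Q(f+\phi_Q)\,\mathbb EF_Q(f-\phi_Q).$$

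Every $\epsilon$-optimal point of $f\pm\phi_Q$ is $3\epsilon$-optimal for $f$. Hence $\sum_QF_Q(f+\phi_Q)\le N_f(3\epsilon)^p$.

If $F_Q(f-\phi_Q)>0$, then the maximizer of $f$ lies in the support of $\phi_Q$, since otherwise some $x\in Q$ would satisfy $f(x)-2\epsilon\ge\max f-\epsilon$. Only $O(m(\epsilon))$ supports contain a given point. Hence $\sum_QF_Q(f-\phi_Q)\lesssim m(\epsilon)N_f(3\epsilon)^{p-1}$.

Applying Cauchy–Schwarz to the sum over $Q$ yields
$$\big(\mathbb EN_f(\epsilon)^p\big)^2\lesssim m(\epsilon)\;\mathbb EN_f(3\epsilon)^{p-1}\;\mathbb EN_f(3\epsilon)^p.$$
Let $v_p=\sup_\epsilon\mathbb EN_f(\epsilon)^p/m(\epsilon)^p$, which is finite. Since $m(3\epsilon)\lesssim m(\epsilon)$, we get $v_p^2\lesssim\max(1,v_{p-1}v_p)$, uniformly in $h$. As $v_0=1$, both $v_1$ and $v_2$ are bounded.

*Proof of (b).* We may assume $\epsilon\le1$. Fix $\phi\in\mathcal H$ and $0<s\le1$, and put $M=\max f$. For $x,y\in S(\epsilon)$,
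$$s(\phi(x)-\phi(y))\le2\epsilon+\big[\max(f+s\phi)+\max(f-s\phi)-2M\big].$$
By (1), the bracket has expectation
$$2\,\mathbb E\big[M\big(e^{-s^2\|\phi\|^2/2}\cosh(sW)-1\big)\big]\le2\|M\|_{L^2}\sqrt{\cosh(s^2\|\phi\|^2)-1}=O_\phi(s^2).$$
Taking $s=\sqrt\epsilon$ shows that the expected oscillation of $\phi$ on $S(\epsilon)$ is $O_\phi(\sqrt\epsilon)$. Apply this to $\phi_0=e^{-|x|^2/2\ell^2}$ and $\phi_i=x_i\phi_0$, where $\ell$ is the length scale. These functions lie in $\mathcal H$ for both families. Since $x_i=\phi_i/\phi_0$ and $\phi_0\gtrsim1$ on the cube, (b) follows.

*Proof of (c).* We first show that the bounds (3) remain true, in expectation, at the random maximizer $x^*$. Fix $i$. For a cell $Q$ of side $2^{-i}$, let $3Q$ be the concentric cube of three times the side, and put
$$Z_Q=\sup_{3Q}\big(2^{i\nu}|G_i|+2^{i(\nu-2)}\|\nabla^2g_i\|\big).$$
Let $Q_i$ be a cell of side $2^{-i}$ containing $x^*$.

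Let $f'=f-G_i+G_i'$, where $G_i'$ is an independent copy of $G_i$. Then $f'$ has the law of $f$ and is independent of all the $Z_Q$. Put $\gamma_Q=2^{i\nu}\min_Qr_{f'}$. Since $G_i'$ is centered and independent of $x^*$,
$$\mathbb E\gamma_{Q_i}\le2^{i\nu}\,\mathbb E[\max f'-f'(x^*)]=2^{i\nu}\,\mathbb EG_i(x^*)\le\mathbb EZ_{Q_i}.$$

Let $p=1+d/\nu$ and $U=\sum_QZ_Q^{2p}(1+\gamma_Q)^{-p}$. Independence, (3) and part (a) give
$$\mathbb EU\lesssim\sum_{n\ge0}2^{-np}\,\mathbb EN(2^{n+1-i\nu};2^{-i})\lesssim1.$$
Since $Z_{Q_i}\le U^{1/(2p)}(1+\gamma_{Q_i})^{1/2}$, Cauchy–Schwarz gives $(\mathbb EZ_{Q_i})^2\lesssim1+\mathbb EZ_{Q_i}$. So $\mathbb EZ_{Q_i}\lesssim1$, uniformly in $i$.

Now write $f=G_j+\sum_{i<j}g_i$ to obtain
$$\sup_{|u|\le2^{-j}}|2f(x^*)-f(x^*+u)-f(x^*-u)|\le4\cdot2^{-j\nu}Z_{Q_j}+4^{-j}\sum_{i<j}2^{i(2-\nu)}Z_{Q_i}.\tag{4}$$
Because $\nu<2$, the right side has expectation $\lesssim2^{-j\nu}$.

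Let $x_0$ be the center of the cube. The event $\|f-\psi(4(\cdot-x_0))\|_\infty<\frac12$ has positive probability, and on it $|\max f|\le2$ and $x^*\in[\frac14,\frac34]^d$. For $j\ge2$, the left side of (4) then bounds $r_f(x^*+u)$ for all $|u|\le2^{-j}$. Take $2^{-j}$ comparable to a small multiple of $\epsilon^{1/\nu}$ and apply Markov's inequality. ∎

**Cells adapted to a precision.** Let $\Pi_Q$ be the $L^2(Q)$ projection onto polynomials of degree less than $m=\lfloor\bar\nu\rfloor+1$. Its operator norm for the supremum norm does not depend on $Q$. If $Q$ has side $h=2^{-j}$, then (3) and a Taylor expansion of $\sum_{i<j}g_i$ give
$$\big\|\sup_Q|f-\Pi_Qf|\big\|_{L^2}\lesssim2^{-j\bar\nu}+2^{-jm}\sum_{i<j}2^{i(m-\bar\nu)}\lesssim h^{\bar\nu}.$$
For $\eta\le1$, the *$\eta$-cells* of a category are those whose side is the largest dyadic $h\le\kappa\eta^{1/\bar\nu}$. We choose $\kappa$ small enough that every $\eta$-cell satisfies
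$$\mathbb E\sup_Q|f-\Pi_Qf|^2\le\eta^2/100.\tag{5}$$
Let $\mathcal N(\epsilon,\eta)$ be the number of $\eta$-cells that meet $S_c(\epsilon)$, summed over $c$. It is at least 1 and is nonincreasing in $\eta$.

**Lemma 7.** *(a) If $\eta\le\min(1,\epsilon)$, then $\mathbb E[\mathcal N(\epsilon,\eta)^21\{\Delta\le\epsilon\}]\lesssim\epsilon\,(\epsilon/\eta)^{O(1)}$.*

*(b) Let $w\asymp\sqrt L$ and $\bar N_\epsilon=\mathbb E\mathcal N(\epsilon,\epsilon/(16w))$. The sum of $\bar N_\epsilon$ over dyadic $\epsilon\in[1/T,8w]$ is $\lesssim L^{\theta-1}$.*

*Proof.* We treat one category at a time. For an SE category, Lemma 6(b) gives
$$\mathbb EN(\epsilon;h)^p\le3^{pd}+h^{-pd}\,\mathbb P(\operatorname{diam}S(\epsilon)>h)\lesssim1+h^{-pd-1}\sqrt\epsilon.$$
With $h\asymp\eta^{1/(4d+2)}$, this is $\lesssim1+\sqrt{\epsilon/\eta}$ for $p=2$ and $\lesssim1+\eta^{-1/3}\sqrt\epsilon$ for $p=1$. The first bound, together with Lemmas 6(a) and 5(b), proves (a). By the second bound, an SE category contributes $\lesssim\sum_\epsilon(1+w^{1/3}\epsilon^{1/6})\lesssim L$ to (b).

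For a Matérn category in (b), $h\asymp(\epsilon/w)^{1/\nu}$. By Lemma 6(a), each of the $O(L)$ terms is $\lesssim w^{d/\nu}\asymp L^{d/2\nu}$. This suffices when $\nu<2$.

Let $\nu>2$. The terms with $\epsilon>1$ are at most $h^{-d}$, and their sum is $\lesssim w^{d/\nu}$. For $\epsilon\le1$, fix $\gamma\in(1/\nu,1/2)$ and split according to whether $\operatorname{diam}S(\epsilon)\le\epsilon^\gamma$. Lemma 6(a,b) and Cauchy–Schwarz give
$$\mathbb EN(\epsilon;h)\lesssim1+w^{d/\nu}\epsilon^{d(\gamma-1/\nu)}+w^{d/\nu}\epsilon^{(1/2-\gamma)/2}.$$
The sum is $\lesssim L+L^{d/2\nu}$. ∎

### A.2 Posterior Estimates

Let $\mu_t$, $\sigma_t^2$ and $\mathbb P_t$ denote the posterior mean, variance and probability given $\mathcal D_t$. Let $g$ be a centered GP with the posterior covariance. For a fixed design, a prior sample has the law of $g$ plus an independent centered GP. By Jensen's inequality, (5) therefore also holds for $g$.

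**Lemma 8.** *The following hold for every history with $t\le T$.*

*(a) There is a deterministic $w\asymp\sqrt L$ such that $\mathbb P_t(|g|\le w\sigma_t\text{ everywhere})\ge1-T^{-10}$. Also $\sigma_t\gtrsim T^{-1/2}$ everywhere.*

*(b) If $V$ is contained in an $\eta$-cell and $\sigma_t\le2\eta$ on $V$, then $\mathbb P_t(\sup_V|g|>u\eta)\lesssim e^{-\kappa u^2}$ for all $u\ge0$.*

*(c) In the sequential setting, let $V$ be contained in an $\eta$-cell, and let $\sigma_\tau\le K\eta$ on $V$, where $K\ge2$. Then*
$$\#\{t\ge\tau:z_t\in V,\ \sigma_t(z_t)\ge\eta\}\lesssim\eta^{-2}\log K.$$

*Proof.* (a) In feature space, the posterior precision operator has norm at most $1+T/\lambda^2$. This gives the lower bound on $\sigma_t$. The process $g/\sigma_t$ has unit variance, and within a category its canonical distance is $\lesssim\sqrt T|x-y|^{\min(\nu,1)/2}$. Dudley's bound gives $\mathbb E\sup|g/\sigma_t|\lesssim\sqrt L$, and Borell–TIS completes the proof.

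(b) The variables $\Pi_Qg(x)$ span a Gaussian space of bounded dimension $D$. By (5), their standard deviations on $V$ are at most $3\eta$. Hence $\mathbb E\sup_V|g|\le3\eta\sqrt D+\eta/10$. Apply Borell–TIS.

(c) Let $n$ be the count, and let $\Sigma$ be the time-$\tau$ posterior covariance matrix of the counted queries. Then $\log\det(I+\Sigma)=\sum_j\log(1+v_j)$, where $v_j$ is the variance at the $j$th counted query given $\mathcal D_\tau$ and unit-noise observations at the earlier counted queries. The algorithm had at least this information, so $v_j\ge\eta^2$.

Splitting $g=\Pi_Qg+(g-\Pi_Qg)$ gives $\Sigma\preceq X+Y$ with $X,Y\succeq0$. Here $\operatorname{rank}X\le D$, $\operatorname{tr}X\le8K^2n\eta^2$ and $\operatorname{tr}Y\le n\eta^2/50$. Thus
$$\tfrac12n\eta^2\le\log\det(I+X)+\operatorname{tr}Y\le D\log(1+8K^2n\eta^2)+\tfrac1{50}n\eta^2,$$
and so $n\eta^2\lesssim\log K$. ∎

Part (c) is deterministic, so $V$ may depend on $f$. Taking $\tau=1$ and $K=2/\eta$ gives, for $T^{-2}\le\eta\le1$,
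$$\#\{t\le T:r_f(z_t)\le\epsilon,\ \sigma_t(z_t)\ge\eta\}\lesssim L\,\eta^{-2}\mathcal N(\epsilon,\eta).\tag{6}$$

### A.3 Proof of Lemma 1 (Upper Bound)

Using (6) alone would lose a factor of $L$. To avoid this loss, we show that TS reduces the variance on the whole near-optimal set before it makes most of its costly mistakes. Lemma 8(c) can then be applied with a small $K$.

**Step 1: symmetrization.** Call a function $F$ *plausible* at time $t$ if $|F-\mu_t|\le w\sigma_t$ everywhere. Call round $t$ *regular* if $f$ and $\tilde f_t$ are both plausible and $\sigma_t(z^*)\le\sigma_t(z_t)$.

Given $\mathcal D_t$, the functions $f$ and $\tilde f_t$ are independent and identically distributed. So if $\Phi(\mathcal D_t,f,\tilde f_t)\ge0$ is symmetric in its last two arguments and $\mathbb E\Phi^2\lesssim1$, then
$$\mathbb E\Phi\le2\,\mathbb E[\Phi\,1\{t\text{ regular}\}]+O(T^{-5}).\tag{7}$$
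The quantity
$$\rho_t=r_f(z_t)+r_{\tilde f_t}(z^*)=(f-\tilde f_t)(z^*)-(f-\tilde f_t)(z_t)$$
is symmetric. It has a bounded second moment, because both functions have the prior as their marginal law. In a regular round, $\rho_t\le4w\sigma_t(z_t)$. If $c_t\ne c^*$, then $\Delta\le f^*_{c^*}-f^*_{c_t}\le r_f(z_t)\le\rho_t$.

Call $t$ an *$\epsilon$-mistake* if it is regular, $c_t\ne c^*$, and $\epsilon/2<\rho_t\le\epsilon$. Such a round satisfies
$$\Delta\le\epsilon,\qquad r_f(z_t)\le\epsilon,\qquad\sigma_t(z_t)>\epsilon/(8w).\tag{8}$$
Let $n_\epsilon$ be the number of $\epsilon$-mistakes. Applying (7) to $\rho_t1\{c_t\ne c^*\}$ gives
$$R_T^{\rm MAB}\lesssim1+\sum_{\text{dyadic }\epsilon\in[1/T,\,8w]}\epsilon\,\mathbb En_\epsilon.\tag{9}$$

**Step 2: mistakes at points of small variance are rare.** We claim that, for some $\kappa_0>0$ and all $\eta\le1$,
$$\mathbb P\big(t\text{ is an }\epsilon\text{-mistake},\ \sigma_t(z_t)\le2\eta\big)\le L^{O(1)}\eta\,e^{-\kappa_0\epsilon^2/\eta^2}.\tag{10}$$
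Call this event $E$, and condition on $\mathcal D_t$. Let $V=\{\sigma_t\le2\eta\}$, which we may assume is nonempty, and let
$$V'=\{z\in V:\mu_t(z)\ge\max_V\mu_t-4w\eta\}.$$
If $F$ is plausible and its maximizer lies in $V$, then that maximizer lies in $V'$, and $r_F\le8w\eta$ on $V'$.

Let $J$ be the number of $\eta$-cells meeting $V'$ if $V'$ meets at least two categories, and let $J=0$ otherwise. Let $p=\mathbb P_t(f\text{ plausible},\,z^*\in V)$. Conditional independence gives $\mathbb P_t(E)\le p^2$.

On $E$, the points $z^*$ and $z_t$ lie in $V'$ and in different categories. Since $\rho_t>\epsilon/2$, one of $|f-\mu_t|$ and $|\tilde f_t-\mu_t|$ exceeds $\epsilon/8$ somewhere on $V'$. By Lemma 8(b), $\mathbb P_t(E)\lesssim Je^{-2\kappa_0\epsilon^2/\eta^2}$ for a suitable $\kappa_0$. The geometric mean of the two bounds, with $\sqrt J\le J$, gives
$$\mathbb P_t(E)\lesssim pJe^{-\kappa_0\epsilon^2/\eta^2}.$$
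Finally, the property of $V'$ above and Lemma 7(a) give
$$\mathbb E[pJ]\le\mathbb E\big[\mathcal N(8w\eta,\eta)1\{\Delta\le8w\eta\}\big]\le L^{O(1)}\eta.$$
This proves (10).

**Step 3: the variance on the near-optimal set falls quickly.** Let $s_t=\max\{\sigma_t(z):r_f(z)\le\epsilon\}$. We claim that, for $1\le a\le w^2$, $s\ge w\epsilon/a$ and $\tau\le T$,
$$\mathbb P(\Delta\le\epsilon,\ s_\tau>s)\le\frac{L^{O(1)}e^{7a}}{s\tau}.\tag{11}$$
We may assume $s<1$, since otherwise the event is empty. Let $E_t=\{\Delta\le\epsilon,\ s_t>s\}$, and let $z$ attain $s_t$. Given $\mathcal D_t$, draw $g$ independently of $f$, put $\delta=\sqrt a/w$, and set
$$f'=\mu_t+\sqrt{1-\delta^2}\,(f-\mu_t)+\delta g.$$
Then $f'$ has the posterior law. Let $z'$ be its maximizer.

Given $\mathcal D_t$ and $f$, the event $g(z)\ge3\sqrt a\,s_t$ has probability at least $e^{-7a}$. Suppose that it occurs, that $E_t$ holds, and that $f$ and $\mu_t+g$ are plausible. Then $|f'-f|\le2w\sigma_t$ everywhere, and
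$$f'(z)\ge\max f-\epsilon+(3\sqrt a\,\delta-\delta^2w)s_t=\max f-\epsilon+\frac{2as_t}w\ge\max f+\frac{s_t}w.$$
Hence $2w\sigma_t(z')\ge f'(z')-f(z')\ge s_t/w$, that is, $s_t\le2w^2\sigma_t(z')$.

Let $y_1,y_2$ be the maximizers of $f$ in its two best categories. Since $\Delta\le\epsilon$, we have $\sigma_t(y_i)\le s_t$. Since $\epsilon\le ws_t$, we also have
$$r_{f'}(y_i)\le\epsilon+2w\sigma_t(z')+2ws_t\le8w^3\sigma_t(z').$$
Thus $f'\in\mathcal W_t$, where $\mathcal W_t$ is the set of functions $F$, with maximizer $z_F$, such that:

- $\sigma_t(z_F)\ge s/(2w^2)$; and
- there are points $y_1,y_2$ in different categories with $\sigma_t(y_i)\le2w^2\sigma_t(z_F)$ and $r_F(y_i)\le8w^3\sigma_t(z_F)$.

The set $\mathcal W_t$ is determined by $\mathcal D_t$. Since $f'$ and $f$ have the same conditional law, Lemma 8(a) and (7) give
$$e^{-7a}\,\mathbb P(E_t)\le2\,\mathbb P\big(t\text{ regular, and }f\in\mathcal W_t\text{ or }\tilde f_t\in\mathcal W_t\big)+O(T^{-5}).\tag{12}$$

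On the event on the right, $\sigma_t(z_t)\ge s/(2w^2)$ and $r_f(z_t)\le4w\sigma_t(z_t)$. Whichever function supplies the points $y_i$, the bound $|f-\tilde f_t|\le2w\sigma_t$ gives
$$r_f(y_i)\le8w^3\sigma_t(z_t)+2w\sigma_t(z^*)+2w\sigma_t(y_i)\le14w^3\sigma_t(z_t).$$
One of the $y_i$ lies outside $c^*$, so $\Delta\le14w^3\sigma_t(z_t)$.

Group these rounds by the dyadic $\eta$ with $\eta\le\sigma_t(z_t)<2\eta$. Then $\eta>s/(4w^2)$, and $T^{-2}\le\eta\le1$ by Lemma 8(a). By (6) and Lemma 7(a), the expected number of such rounds is at most a constant times
$$\sum_\eta L\eta^{-2}\,\mathbb E\big[\mathcal N(28w^3\eta,\eta)1\{\Delta\le28w^3\eta\}\big]\le L^{O(1)}\sum_\eta\eta^{-1}\le\frac{L^{O(1)}}s.$$
The events $E_t$ decrease with $t$, so $\tau\,\mathbb P(E_\tau)\le\sum_{t\le T}\mathbb P(E_t)$. Summing (12) over $t$ proves (11).

**Step 4: counting the mistakes.** Fix $\epsilon$, and let $u_0$ be the dyadic number in $[L^{1/4},2L^{1/4})$. We divide the $\epsilon$-mistakes into classes indexed by dyadic $u\in[u_0,16w]$, and we write $\eta=\epsilon/u$.

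- Class $u_0$ contains the mistakes with $\sigma_t(z_t)\ge\eta$.
- Class $u>u_0$ contains those with $\eta\le\sigma_t(z_t)<2\eta$.

By (8), the classes cover all $\epsilon$-mistakes. Classes with $\eta>1$ are empty. Let $n_{\epsilon,u}$ be the size of class $u$, and let $\pi_u$ be the maximum over $t\le T$ of the probability that round $t$ belongs to it.

Take $a$ and $s$ as allowed in (11), and put $\tau=\lceil L^Ae^{7a}/(s\epsilon)\rceil$ for a constant $A$ chosen below. We count the rounds of the class in three groups. The last two are empty if $\tau>T$.

1. *Rounds $t<\tau$.* Their expected number is at most $\pi_uL^Ae^{7a}/(s\epsilon)$.

2. *Rounds $t\ge\tau$, when $E_\tau$ holds.* By (11), $\mathbb P(E_\tau)\le\epsilon L^{O(1)-A}$. By (6), Cauchy–Schwarz and Lemma 7(a), their expected number is at most $\eta^{-2}\epsilon L^{O(1)-A/2}$. The exponent $O(1)$ does not depend on $A$, $a$ or $s$. We fix $A$ so that this bound is at most $\eta^{-2}\epsilon$.

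3. *Rounds $t\ge\tau$, when $E_\tau$ fails.* A mistake requires $\Delta\le\epsilon$, and then $\sigma_\tau\le s$ on $\{r_f\le\epsilon\}$. Apply Lemma 8(c) in each $\eta$-cell, followed by Lemma 5(b). Their expected number is $\lesssim\eta^{-2}\log(2+s/\eta)\,\epsilon\bar N_\epsilon$.

Altogether,
$$\epsilon\,\mathbb En_{\epsilon,u}\lesssim\frac{L^Ae^{7a}\pi_u}s+u^2\log(2+s/\eta)\,\bar N_\epsilon.\tag{13}$$

For $u=u_0$, choose $a=1$ and $s=L^Aw\epsilon$. Since $\pi_u\le\mathbb P(\Delta\le\epsilon)\lesssim\epsilon$, the right side of (13) is $\lesssim\sqrt L\,(\log L)\bar N_\epsilon$.

For $u>u_0$, choose $a=\kappa_1u^2$ and $s=w\epsilon/a$, where $\kappa_1=\min(\kappa_0/14,1/256)$. Then $1\le a\le w^2$ for large $T$, and $s/\eta=w/(\kappa_1u)\ge1$. By (10), the first term of (13) is at most $L^{O(1)}e^{-\kappa_0u^2/2}$. This is bounded, because $u^2\ge\sqrt L$. Summing over dyadic $u$ gives
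$$\epsilon\,\mathbb En_\epsilon\lesssim\Big(\sqrt L\log L+\sum_{u\le16w}u^2\log\Big(2+\frac w{\kappa_1u}\Big)\Big)\bar N_\epsilon\lesssim L\bar N_\epsilon.$$
By (9) and Lemma 7(b), $R_T^{\rm MAB}\lesssim L^\theta$. ∎

### A.4 Proof of Lemma 2 (Lower Bound)

Fix a policy and write $R=R_T^{\rm MAB}$. We may assume $R\le T^{1/10}$. Fix a category $c$, and let $Y=\max_{a\ne c}f_a^*$. For $Q\subset\mathcal X_c$, let $T(Q)$ be the number of queries in $Q$, and put $T_c=T(\mathcal X_c)$.

For dyadic $\epsilon\le1$, the events $I_\epsilon=\{\epsilon<Y-f_c^*\le2\epsilon\}$ are disjoint. Hence
$$R\ge\sum_\epsilon\epsilon\,\mathbb E[T_c1_{I_\epsilon}].\tag{14}$$
By Lemma 5(a), $\mathbb P(Y\in I)\gtrsim|I|$ for intervals $I\subset[-4,4]$: place one maximum in $I$ and the others in $[-5,-4]$. Since $Y$ is independent of $f_c$,
$$\mathbb P(I_\epsilon\mid f_c)\gtrsim\epsilon\quad\text{whenever }|f_c^*|\le2.\tag{15}$$

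**Claim.** *Let $T^{-1/10}\le\epsilon\le1$ and $Q\subset Q'\subset\mathcal X_c$. Suppose that $\phi\in\mathcal H$ satisfies $\phi\ge4\epsilon$ on $Q$, $|\phi|\lesssim\epsilon1_{Q'}$ and $\|\phi\|^2\le L/10$. Let $E=I_\epsilon\cap\{Q\text{ meets }S_c(\epsilon)\}$. Then*
$$\mathbb E[T(Q')1_E]\gtrsim L\epsilon^{-2}\big(\mathbb P(E)-T^{-1/10}\big).$$

*Proof.* We may assume $\mathbb P(E)\ge T^{-1/10}$. Draw $f$ from the prior conditioned on $E$. Let $P_0$ be the joint law of $f$ and the history when the observations come from $f$. Let $P_1$ be the same law when the observations in category $c$ come from $f_c+\phi$.

On $E$, each query to $c$ costs more than $\epsilon$. Therefore
$$P_0(T_c>T/2)\le\frac{2R}{\epsilon T\,\mathbb P(E)}\le2T^{-7/10}.$$

For an objective $F$ in which category $c$ leads by at least $\epsilon$, let $q(F)$ be the probability that $T_c\le T/2$ when the policy is run on $F$. For other $F$, let $q(F)=0$. Then $\mathbb Eq(f)\le2R/(\epsilon T)\le2T^{-8/10}$. On $E$ we have $\max(f_c+\phi)\ge f_c^*+3\epsilon\ge Y+\epsilon$. By (1) and Cauchy–Schwarz,
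$$P_1(T_c\le T/2)\le\frac{\mathbb Eq(f+\phi)}{\mathbb P(E)}\le T^{1/10}e^{\|\phi\|^2/2}\sqrt{\mathbb Eq(f)}\le2T^{-1/4}.$$

The Bretagnolle–Huber inequality states that $P_0(G)+P_1(G^{\mathsf c})\ge\frac12e^{-{\rm KL}(P_0\|P_1)}$ for every event $G$ (Lattimore and Szepesvári 2020, Theorem 14.2). It gives ${\rm KL}(P_0\|P_1)\gtrsim L$. By the chain rule,
$${\rm KL}(P_0\|P_1)=\frac1{2\lambda^2}\,\mathbb E\Big[\sum_{t:c_t=c}\phi(x_t)^2\,\Big|\,E\Big]\lesssim\epsilon^2\,\mathbb E[T(Q')\mid E].$$
This proves the claim. ∎

**All kernels.** Take $Q=Q'=\mathcal X_c$, and let $\phi$ be a large constant multiple of $\epsilon k_c(\cdot,0)$. By (15), $\mathbb P(I_\epsilon)\gtrsim\epsilon$. So each dyadic $\epsilon\in[T^{-1/20},1]$ contributes $\gtrsim L$ to (14), and $R\gtrsim L^2$.

**Matérn kernels.** Take the cells $Q$ of a dyadic side $h\asymp(\epsilon/\sqrt L)^{1/\nu}$, and let $\phi=4\epsilon\psi((\cdot-x_Q)/h)$. By (2), $\|\phi\|^2\le L/10$ if the constant in $h$ is large enough. Each point lies in at most $3^d$ of the supports. Summing the claim over $Q$ and using (15), we get
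$$\epsilon\,\mathbb E[T_c1_{I_\epsilon}]\gtrsim L\Big(\mathbb E\big[N_c(\epsilon;h)1\{|f_c^*|\le2\}\big]-O\big(\epsilon^{-1}h^{-d}T^{-1/10}\big)\Big).\tag{16}$$
For small enough $\kappa$, the error term is $o(1)$ uniformly over $\epsilon\in[T^{-\kappa},1]$.

First take $\epsilon=1$. With positive probability $\|f_c\|_\infty\le\frac12$, and then all $h^{-d}\asymp L^{d/2\nu}$ cells meet $S_c(1)$. Hence $R\gtrsim L^{1+d/2\nu}$.

If $\nu<2$, Lemma 6(c) shows that the expectation in (16) is $\gtrsim(\epsilon^{1/\nu}/h)^d\asymp L^{d/2\nu}$ at every scale. There are $\asymp L$ dyadic scales in $[T^{-\kappa},1]$, so $R\gtrsim L^{2+d/2\nu}$.

In every case $R\gtrsim L^{\theta(\nu_c,d_c)}$. Maximizing over $c$ completes the proof. ∎

### A.5 Proof of Theorem 4 (Batch Setting)

A batch policy is a policy, so Lemma 2 gives the lower bound.

For the upper bound, $f$ and $\tilde f_t$ are still independent posterior samples given $\mathcal D_t$, and $\sigma_t$ is still nonincreasing in $t$. Immediate feedback was used only in Lemma 8(c). In that proof, keep every $B$th counted query, starting with the first. The kept queries lie in different batches, so each is observed before the next is chosen, and the proof applies to them.

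Consequently Lemma 8(c), (6) and (11) hold with an extra factor $B$, while (9) and (10) are unchanged. In Step 4, take $\tau=\lceil BL^Ae^{7a}/(s\epsilon)\rceil$. The bound on $\mathbb P(E_\tau)$ is the same as before, and the bound for each of the three groups is multiplied by $B$. Thus $R_T^{\rm MAB}\lesssim BL^\theta$. ∎
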